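# The communication complexity of model selection aggregation with arbitrarily split data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data set is split in an arbitrary way among $K$ sites. A server holding no data must output a function whose least square risk is within $\varepsilon$ of the best of $d$ known functions. Labels and reference functions are bounded by 1. Interaction, shared randomness and local computation are unrestricted. For fixed $K\ge2$, large $d$ and $\varepsilon\le1/16$, this note proves that the worst-case number of bits is $\min\{d,\sqrt d\,\varepsilon^{-1/4}\}$, up to a factor $\log^3(d/\varepsilon)$. In contrast, any protocol that outputs a convex combination of the $d$ functions needs order $d$ bits. For agnostic binary classification at a fixed small accuracy, the answer is also $\sqrt d$ up to logarithms.

CONTENTS: 1. Context. 2. The distributed star protocol. 3. The main result. 4. Two intermediate results. 5. Proof of the main result. 6. Extensions.

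## 1. Context

Let $g_1,\dots,g_d$, with $d\ge2$, be measurable functions from a space $\mathcal X$ to $[-1,1]$. They are known to a server and to $K\ge2$ sites. Site $t$ knows a nonnegative measure $P_t$ on $\mathcal X\times[-1,1]$, and $P=P_1+\dots+P_K$ is a probability distribution. For instance, $P$ is the empirical distribution of a data set and $P_t$ is the part stored at site $t$. No relation between the $P_t$ is assumed. Define

$$R(g)=\mathbb E_{(X,Y)\sim P}[Y-g(X)]^2,\qquad j^*\in\operatorname*{argmin}_{1\le j\le d}R(g_j).$$

The parties share a source of randomness, and the sites exchange bits with the server in any number of rounds. The server then outputs a function $\hat g:\mathcal X\to\mathbb R$. The *cost* of a protocol is the largest total number of bits it can exchange. A protocol is *$\varepsilon$-accurate* if for all $P_1,\dots,P_K$, with probability at least $2/3$,

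$$R(\hat g)-R(g_{j^*})\le\varepsilon.\tag{1.1}$$

There are two obvious ways to achieve (1.1). The sites can send their shares of the $d$ risks. They can also send order $(\log d)/\varepsilon$ examples drawn from $P$, on which the server runs Audibert's empirical star algorithm [1]. In general both cost at least $d$ bits, since an example has to be described by the $d$ values $g_j(X)$. We ask whether the server can compete with $d$ functions while receiving much less than one bit per function.

The closest earlier work is on learning from arbitrarily split data [2, 7, 12]. The general-purpose protocols there transmit examples, so their cost in bits depends on the encoding of $\mathcal X$. Separations between proper and improper learners appear in [2, 12]. When many machines each hold a small i.i.d. sample, lower bounds linear in $d$ are known for finding one biased coordinate among $d$ [4, 18]. We know of no earlier $o(d)$ bound for (1.1) that holds for all dictionaries and all splits.

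Throughout, $C$ and $c$ denote positive universal constants whose values may change, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

## 2. The distributed star protocol

The empirical star algorithm picks a center and then searches in the directions from the center to the $g_j$. We keep this plan, but replace both searches by the following procedure.

**The procedure FIT.** Its inputs are a target $W$, functions $f_1,\dots,f_d$ with squared $L^2$ norms at most $D$, and a precision $\tau$. Let $k=\lceil120\sqrt{dD/\tau}\,\rceil$.

- Draw $I_1,\dots,I_k$ independently and uniformly from $\{1,\dots,d\}$.
- Compute $h=\sum_i\theta_if_{I_i}$, where $\theta$ approximately minimizes
$$F(\theta)=\Big\|W-\sum_{i=1}^k\theta_if_{I_i}\Big\|^2+D|\theta|^2 .$$
- Estimate the $d$ correlations $\langle W-h,f_j\rangle$ from a short linear sketch. Return $h$ and the list $\Lambda$ of the $\min(2k,d)$ indices whose estimates are largest in absolute value.

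**The protocol.**

1. *Center.* Run FIT on $Y,g_1,\dots,g_d$ with $D=1$ and precision $\sqrt\varepsilon$, obtaining $h$ and $\Lambda_1$. Put $h_1=\operatorname{clip}(h)$.
2. *Localization.* Replace the directions $u_j=g_j-h_1$ by functions $f_j$ whose squared norms are at most about $\sqrt\varepsilon$. Directions that were already this short are left unchanged. The construction, given in Section 4.2, discards a negligible part of the data.
3. *Second fit.* Run FIT on $Y-h_1,f_1,\dots,f_d$ with precision $\varepsilon/4$, obtaining $h'$ and $\Lambda_2$. Put $h_2=\operatorname{clip}(h_1+h')$.
4. *Choice.* Compute within $\varepsilon/4$ the risks of $h_1$, $h_2$ and the $g_j$ with $j\in\Lambda_1\cup\Lambda_2$. Output the best one.

The second step is the delicate one. A direction is short only if it is short at every site, so identifying the short directions is a set intersection problem, which we cannot afford to solve.

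## 3. The main result

**Theorem 1**

*(a) For any $g_1,\dots,g_d$ with values in $[-1,1]$ and any $0<\varepsilon\le1$, there is an $\varepsilon$-accurate protocol of cost at most*

$$C^K\min\Big\{d,\ \frac{\sqrt d}{\varepsilon^{1/4}}\Big\}\log^3\frac d\varepsilon .$$

*(b) Let $\mathcal X=\{0,1\}^d$ and $g_j(x)=x_j$. If $d\ge C$ and $\varepsilon\le1/16$, every $\varepsilon$-accurate protocol has cost at least*

$$c\,\min\Big\{d,\ \frac{\sqrt d}{\varepsilon^{1/4}}\Big\}.$$

*(c) In the setting of (b), every $\varepsilon$-accurate protocol whose output is a convex combination of $g_1,\dots,g_d$ has cost at least $cd$.*

Part (b) places no restriction on the output. Part (c) is a routine reduction, included for comparison. It covers selectors, exponential weights, the star algorithm and $Q$-aggregation (see [9] for a recent account of these procedures). Thus convex combinations are enough for the optimal sample size, but for fixed $K$ and $\varepsilon$ they need nearly the square of the optimal number of bits.

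## 4. Two intermediate results

A *query* computes a sum of $K$ numbers, one known to each site. The sites send rounded values and the server broadcasts their sum. For numbers bounded by $M\ge1$ and an error at most $\eta\le1$, this costs $CK\log(KM/\eta)$ bits. All messages below have prescribed lengths. A message that would be too long, which can happen only on a failure event, is truncated.

### 4.1 Ridge regression on a few random functions

**Theorem 2** *Let $\mu=\mu_1+\dots+\mu_K$ be a finite measure and let $W,f_1,\dots,f_d\in L^2(\mu)$. Assume that $\|W\|\le2$ and $\|f_j\|^2\le D\le4$ for all $j$, and let $0<\tau\le\min(1,D)$. Assume that site $t$ knows $\mu_t$, and knows these functions $\mu_t$-almost everywhere.*

*Then FIT can be run with $CK\sqrt{dD/\tau}\,\log^2(Kd/\tau)$ bits, so that all parties learn $\theta$ and $\Lambda$, and with probability at least $0.97$,*

$$\|W-h\|^2+\|h-f_j\|^2\le\|W-f_j\|^2+\tau\qquad\text{for all }j\notin\Lambda.\tag{4.1}$$

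Inequality (4.1) plays the role of the geometric inequality for the star estimator [14, Lemma 1].

For $v\in\mathbb R^d$, let $\operatorname{tail}_k(v)$ be the Euclidean norm of $v$ after its $k$ largest entries in absolute value are deleted. We use the CountSketch guarantee [6]. Its estimates are medians of signed measurements, which accounts for the additive error below.

**Lemma 3** *There is a random matrix $\mathsf S$, with at most $Ck\log d$ rows and entries in $\{0,\pm1\}$, having the following property. For every $v\in\mathbb R^d$, with probability at least $0.99$, any entrywise $\eta$-approximation of $\mathsf Sv$ yields an estimate $\hat v$ such that*

$$\|\hat v-v\|_\infty\le\operatorname{tail}_k(v)/\sqrt k+\eta.$$

*Proof of Theorem 2.* Let $\theta^\circ$ be the exact minimizer of $F$, and let $h^\circ$ be the corresponding function. Put

$$v_j=\langle W-h^\circ,f_j\rangle,\qquad\Theta=\sum_{i=1}^kv_{I_i}^2 .$$

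The first order condition is $\theta^\circ_i=v_{I_i}/D$. Hence $\langle W-h^\circ,h^\circ\rangle=\Theta/D$, and for every $j$,

$$\|W-h^\circ\|^2+\|h^\circ-f_j\|^2-\|W-f_j\|^2=2\langle W-h^\circ,f_j-h^\circ\rangle=2v_j-\frac{2\Theta}D.\tag{4.2}$$

*The vector $v$ has a small tail.* We argue by exchangeability, as in the sampling lemma of [8]. Draw one more index $I_{k+1}$, write $w=v_{I_{k+1}}$, and let $\theta'\in\mathbb R^{k+1}$ be the ridge solution for the $k+1$ functions. Let $M$ be their Gram matrix plus $D$ times the identity. Then

$$\theta'-(\theta^\circ,0)=wM^{-1}e_{k+1}.$$

The eigenvalues of $M$ are at least $D$, and $(M^{-1})_{k+1,k+1}\ge1/M_{k+1,k+1}\ge1/(2D)$. Therefore

$$|\theta'|\le\frac{\sqrt\Theta+|w|}D,\qquad|\theta'_{k+1}|\ge\frac{|w|}{2D}.$$

With the convention $0/0=0$, this gives

$$\frac{w^2}{\Theta+w^2}\le8\,\frac{(\theta'_{k+1})^2}{|\theta'|^2}.$$

The coordinates of $\theta'$ are exchangeable, so the right side has expectation at most $8/(k+1)$. By Markov's inequality, with probability at least $0.99$,

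$$\sum_{j=1}^d\frac{v_j^2}{\Theta+v_j^2}\le\frac{800d}k .$$

On this event, at most $1600d/k\le k$ indices satisfy $v_j^2>\Theta$, and the remaining squares sum to at most $1600d\Theta/k$. Thus

$$\operatorname{tail}_k(v)/\sqrt k\le40\sqrt{d\Theta}/k.\tag{4.3}$$

*Computing $h$.* We use randomized coordinate descent [15], started at $\theta=0$. At the current point, with associated function $h$, put $\gamma_i=\langle W-h,f_{I_i}\rangle-D\theta_i$. Draw $i$ uniformly, obtain $\tilde\gamma_i$ with $|\tilde\gamma_i-\gamma_i|\le\eta$ by one query, and add $\tilde\gamma_i/(2D)$ to $\theta_i$.

Since $F(\theta+se_i)\le F(\theta)-2s\gamma_i+2Ds^2$, this step lowers $F$ by at least $(\gamma_i^2-\eta^2)/(2D)$. Strong convexity gives $F(\theta)-F(\theta^\circ)\le|\gamma|^2/D$. After $m$ steps, we therefore have

$$\mathbb E\|h-h^\circ\|^2\le\mathbb E[F(\theta)-F(\theta^\circ)]\le4\Big(1-\frac1{2k}\Big)^m+\frac{k\eta^2}D .$$

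Let $\eta_1=\tau/(50d)$. With $m=\lceil Ck\log(d/\tau)\rceil$ and $\eta=c(\tau/d)^3$, we get $\|h-h^\circ\|\le\eta_1$ with probability at least $0.99$. Moreover, $F$ stays below $4+m\eta^2/(2D)\le C$. By the Cauchy–Schwarz inequality, the numbers sent are bounded by $C$.

*The list.* Each entry of $\mathsf S(\langle W-h,f_j\rangle)_{j\le d}$ is a sum over the sites of numbers bounded by $Cd$. We query it within $\eta_1$. This gives the entries of $\mathsf Sv$ within $3d\eta_1$, and Lemma 3 provides $\hat v$.

Suppose that $j\notin\Lambda$, so that $|\Lambda|=2k$. At least $k$ members of $\Lambda$ lie outside the $k$ largest entries of $v$, so some $i\in\Lambda$ has $|v_i|\le\operatorname{tail}_k(v)/\sqrt k$. As $|\hat v_j|\le|\hat v_i|$, Lemma 3 and (4.3) give

$$|v_j|\le120\sqrt{d\Theta}/k+6d\eta_1 .$$

Maximizing over $\Theta\ge0$, we see that (4.2) is at most

$$\frac{7200\,dD}{k^2}+12d\eta_1\le\frac\tau2+12d\eta_1 .$$

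Finally, $\|W-h^\circ\|\le2$ and $\|h^\circ-f_j\|\le6$, so replacing $h^\circ$ by $h$ adds at most $18\eta_1$. This proves (4.1). There are three failure events, each of probability at most $0.01$, and $Ck\log(d/\tau)$ queries. □

### 4.2 Localization

**Theorem 4** *Let $u_1,\dots,u_d:\mathcal X\to[-2,2]$ be known to all parties, and let $0<\beta\le1$. With $C^K\sqrt{d/\beta}\,\log^2(d/\beta)$ bits, one can construct measures $\mu_t\le P_t$ and functions $f_j$ with $|f_j|\le|u_j|$ such that the following hold with probability at least $0.98$, where $\mu=\sum_t\mu_t$.*

*(i) Site $t$ knows $\mu_t$, and knows all the $f_j$ $\mu_t$-almost everywhere. Any single $f_j$ can be sent to the server with $K2^K$ bits.*

*(ii) The measure $P-\mu$ has mass at most $\beta^2/50$.*

*(iii) $f_j=u_j$ whenever $\int u_j^2\,dP\le\beta$.*

*(iv) $\int f_j^2\,d\mu\le C^K\beta\log d$ for every $j$.*

We will cut $\mathcal X$ into cells on which the sites, after reweighting their data, see nearly the same norms. The next lemma turns this approximate agreement into exact agreement. It is a Gaussian case of the sampling protocol of Braverman and Rao [5], written with the Poisson construction of [13].

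**Lemma 5** *Let $\Gamma\ge1$ and $0<\delta\le1/2$. A sender knows $x\in\mathbb R^d$, and each of at most $K$ receivers knows its own vector $y$ with $|y-x|^2\le\Gamma$. There is a message of $C(\Gamma+\log(K/\delta))$ bits after which, with probability at least $1-\delta$, they all know the same vector $z$, and*

$$\|z-x\|_\infty\le\sqrt{2\log(8d/\delta)}.$$

*Proof.* The shared randomness is a Poisson process of points $(z,r)\in\mathbb R^d\times\mathbb R_+$ with Lebesgue intensity. Each point carries an independent uniform mark of $b$ bits. Let $p_x$ be the density of $\mathcal N(x,I)$. The sender selects the point minimizing $r/p_x(z)$ and sends its mark.

By the mapping theorem, the selected $z$ has law $\mathcal N(x,I)$, and the minimum has the standard exponential law. So the bound on $\|z-x\|_\infty$ and the inequality $r\le p_x(z)\log(4/\delta)$ each fail with probability at most $\delta/4$. For a given receiver, except with probability $\delta/(4K)$,

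$$\log\frac{p_x(z)}{p_y(z)}=\frac{|x-y|^2}2+\langle z-x,x-y\rangle\le\Gamma+\log\frac{4K}\delta .$$

The selected point then lies in the set $\{r\le mp_y(z)\}$, where $m=(4K/\delta)e^\Gamma\log(4/\delta)$. The receiver knows this set, which contains $m$ points on average. The selection does not depend on the marks, so another point of the set has the transmitted mark with probability at most $m2^{-b}$. Take $b=\lceil\log_2(4Km/\delta)\rceil$. □

*Proof of Theorem 4.* Put

$$k=\lceil\sqrt{d/\beta}\,\rceil,\qquad\ell=2\log(100K/\beta^2),\qquad A=2+K(\ell+1),\qquad q_j=u_j^2/4\in[0,1].$$

*Cells.* All parties maintain functions $H_1,\dots,H_K$ on $\mathcal X$. They start at zero and always sum to zero. Site $t$ is *present* at $x$ if $H_t(x)\le\ell$. The *leader* at $x$ is the first $s$ with $H_s(x)\le0$. It exists and is present.

For $s\in S\subset\{1,\dots,K\}$, the cell $G=G(S,s)$ consists of the points at which $S$ is the set of present sites and $s$ is the leader. There are $N=K2^{K-1}$ cells, possibly empty. For $t\in S$, site $t$ knows the numbers

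$$a_{t,G,j}=\int_G(1+e^{H_t})\,q_j\,dP_t .$$

They satisfy

$$\int_Gu_j^2\,dP_t\le4a_{t,G,j}\quad(t\in S),\qquad a_{s,G,j}\le\frac12\int u_j^2\,dP.\tag{4.4}$$

*Balancing.* We use a covariate balancing potential (compare [19]):

$$\Phi=\sum_t\int(H_t+e^{H_t})\,dP_t .$$

One step draws a cell $G=G(S,s)$, a site $t$ and an index $j$, uniformly and independently. If $t\notin S\setminus\{s\}$, nothing happens. Otherwise, put $a=a_{s,G,j}$ and $a'=a_{t,G,j}$, and update

$$H_s\leftarrow H_s-\gamma q_j\mathbf 1_G,\qquad H_t\leftarrow H_t+\gamma q_j\mathbf 1_G$$

for some $|\gamma|\le1/2$. The cells are then redefined.

Since $e^r\le1+r+r^2$ for $|r|\le1$, the change in $\Phi$ is at most $-\gamma(a-a')+\gamma^2(a+a')$. The minimum of this quadratic over $[-1/2,1/2]$ is

$$-\frac{(a-a')^2}{4(a+a')}\le-\frac{(\sqrt a-\sqrt{a'})^2}4 .$$

The two sites announce $a$ and $a'$ within $1/(3k)$, and $\gamma$ minimizes the corresponding approximate quadratic over $[-1/2,1/2]$. Hence the step lowers $\Phi$ by at least

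$$\tfrac14(\sqrt a-\sqrt{a'})^2-1/k.\tag{4.5}$$

A function $H_t$ is changed only where $t$ is present. So $H_t\le\ell+1$, and since the sum is zero, $H_t\ge-K(\ell+1)$. Initially $\Phi=1$. During $k$ steps, we thus have

$$-K(\ell+1)\le\Phi\le2,\qquad\sum_t\int e^{H_t}dP_t\le A.\tag{4.6}$$

In particular, the announced numbers are at most $A+1$. By (4.5) and (4.6), the terms $(\sqrt a-\sqrt{a'})^2$ of $k$ steps sum to at most $4A$.

We stop after a uniformly random number of steps in $\{0,\dots,k-1\}$. By Markov's inequality, with probability at least $0.99$, the final state satisfies

$$\frac1\beta\sum_{G=G(S,s)}\ \sum_{t\in S}\ \sum_{j=1}^d\big(\sqrt{a_{s,G,j}}-\sqrt{a_{t,G,j}}\big)^2\le\frac{400ANKd}{k\beta}\le\Gamma,\tag{4.7}$$

where $\Gamma=400ANKk$.

Let $\mu_t$ be the restriction of $P_t$ to $\{H_t\le\ell\}$. By (4.6), the discarded mass is at most $Ae^{-\ell}\le2Ke^{-\ell/2}=\beta^2/50$. This is (ii).

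*Agreement.* In each cell $G=G(S,s)$, apply Lemma 5 with $\delta=1/(100N)$. The leader is the sender, with $x_j=\sqrt{a_{s,G,j}/\beta}$. The other sites $t\in S$ are the receivers, with $y_j=\sqrt{a_{t,G,j}/\beta}$. Given (4.7), all these transmissions succeed with probability at least $0.99$. With $\rho=\sqrt{2\log(8d/\delta)}$, the sites of $S$ then share the set

$$J_G=\{j:z_j\le1+\rho\}.$$

Each site $t\in S$ announces the indices $j\in J_G$ for which

$$\int_Gu_j^2\,dP_t>16(1+\rho)^2\beta,$$

and these are removed from $J_G$. Such an index has $x_j\le1+2\rho$, whereas $\sqrt{a_{t,G,j}/\beta}>2+2\rho$ by (4.4). By (4.7), there are at most $\Gamma$ announcements in total. Define

$$f_j=\sum_G\mathbf 1\{j\in J_G\}\,u_j\mathbf 1_G .$$

The measure $\mu_t$ is carried by cells with $t\in S$, and $f_j$ is specified by one bit per cell. This gives (i).

If $\int u_j^2dP\le\beta$, then (4.4) gives $x_j\le1$ in every cell. So $j$ enters every $J_G$, and it is never removed. This gives (iii).

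After the removals, $\int f_j^2d\mu\le16NK(1+\rho)^2\beta$, which gives (iv).

The messages consist of at most $2k$ rounded numbers, $N$ marks and $\Gamma$ indices, each relayed to at most $K$ sites. This gives the stated cost. □

## 5. Proof of the main result

### 5.1 Proof of (a)

If $\varepsilon<d^{-2}$, the minimum in (a) equals $d$, and it suffices to query the $d$ risks within $\varepsilon/2$.

Otherwise we run the protocol of Section 2. Step 2 is Theorem 4 with $\beta=\sqrt\varepsilon$. Step 3 is run in $L^2(\mu)$ with $D=\min(4,C^K\sqrt\varepsilon\log d)$. The functions $f_j$ occurring in $h'$ are then sent to all parties, using (i).

Up to factors $C^K$ and logarithms, the first three steps cost respectively

$$\sqrt{d/\sqrt\varepsilon},\qquad\sqrt{d/\beta},\qquad\sqrt{dD/\varepsilon}.$$

Each of these is at most $C^K\sqrt{d\log d}\,\varepsilon^{-1/4}$, and Theorems 2 and 4 add two logarithmic factors. Step 4 makes one query per candidate. This proves the cost bound.

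We work on the event, of probability at least $0.92$, on which the first three steps succeed. It is enough to find a candidate with risk at most $R(g_{j^*})+\varepsilon/2$.

*First case: $j^*\in\Lambda_1\cup\Lambda_2$ or $R(h_1)\le R(g_{j^*})$.* Then $g_{j^*}$ or $h_1$ is such a candidate.

*Second case: $j^*\notin\Lambda_1\cup\Lambda_2$ and $R(h_1)>R(g_{j^*})$.* In Step 1, clipping increases neither term on the left of (4.1). Hence

$$\int(g_{j^*}-h_1)^2dP\le R(g_{j^*})-R(h_1)+\sqrt\varepsilon\le\beta .$$

By (iii), $f_{j^*}=g_{j^*}-h_1$. Inequality (4.1) for Step 3 now gives

$$\int(Y-h_1-h')^2d\mu\le\int(Y-g_{j^*})^2d\mu+\frac\varepsilon4\le R(g_{j^*})+\frac\varepsilon4 .$$

The loss of $h_2$ is at most 4. By (ii), we get $R(h_2)\le R(g_{j^*})+\varepsilon/4+4\varepsilon/50$, which is enough. □

### 5.2 Proof of (b)

Accuracy is monotone in $\varepsilon$, so we may assume that $d^{-2}\le\varepsilon\le1/16$. Put $\alpha=2\sqrt\varepsilon\le1/2$. We show that an $\varepsilon$-accurate protocol has cost $B\ge c\sqrt{d/\alpha}$.

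Only two sites will hold data. They can simulate the server by showing each other their messages. We may assume that the output is clipped. Given the shared randomness, it belongs to a fixed family of at most $2^B$ functions.

We build a null input on which no such family contains a useful predictor. We then plant one useful coordinate, and show that detecting it is expensive. A reduction with a similar last step is used for sparse recovery in [17].

*The inputs.* Let $T\ge2$ be an even integer, chosen below. On the cycle $\mathbb Z/4T\mathbb Z$, define

$$p(i)=\alpha\,\max\Big(0,\sin\frac{\pi i}{2T}\Big)^4 .$$

The first site receives even vertices $a_1,\dots,a_d$, and the second receives odd vertices $b_1,\dots,b_d$. Let $Q_a$ be the product of the Bernoulli laws with parameters $p(a_j)$, and define $Q_b$ likewise. Set

$$P_1=\alpha\,Q_a\otimes\delta_1,\qquad P_2=(1-\alpha)\,Q_b\otimes\delta_{-\alpha/(1-\alpha)} .$$

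Writing $Qh$ for $\int h\,dQ$ and $\Delta(h)=Q_ah-Q_bh$, we have

$$R(0)-R(h)=2\alpha\Delta(h)-\alpha Q_ah^2-(1-\alpha)Q_bh^2.\tag{5.1}$$

In the *null* input, the pairs $e_j=(a_j,b_j)$ are independent uniform edges of the cycle. In a *planted* input, one pair is replaced by $(T,-1)$. For that coordinate $p(a_j)=\alpha$ and $p(b_j)=0$, so $R(0)-R(g_j)=\alpha^2=4\varepsilon$. Hence on a planted input, with probability at least $2/3$,

$$R(0)-R(\hat g)\ge3\varepsilon.\tag{5.2}$$

*Short transcripts do not help on the null input.* Condition on $b$ and on the shared randomness. Then $a_j=b_j+\xi_j$, where the $\xi_j$ are independent uniform signs.

If $p(b_j)=0$, then $p(a_j)=0$ too, because the endpoints $0$ and $2T$ of the arc on which $p$ vanishes are even. We drop these coordinates. For the others, write

$$Z_j=\frac{p(a_j)-p(b_j)}{\sqrt{p(b_j)(1-p(b_j))}}=m_j+\sigma_j\xi_j .$$

Let $s=\sin(\pi b_j/2T)$, so that $s\ge1/T$. On the interval $[b_j-1,b_j+1]$, the sine lies between $0$ and $3s$. Hence $|p'|\le C\alpha s^3/T$ and $|p''|\le C\alpha s^2/T^2$ there. The denominator of $Z_j$ is at least $s^2\sqrt{\alpha/2}$. So for a universal constant $C_1\ge1$,

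$$|\sigma_j|\le C_1\sqrt\alpha/T,\qquad|m_j|\le C_1\sqrt\alpha/T^2 .$$

Let $T$ be the smallest even positive integer with $T^4\ge200C_1^2d\alpha$. Since $d\alpha\ge2$, $T^2$ is of order $\sqrt{d\alpha}$. If $B+3>T^2/(200C_1^2\alpha)$, the claim follows. Otherwise, with $q=B+4$, we have

$$200\sum_jm_j^2\le1,\qquad100(q-1)\sigma_j^2\le1/2.\tag{5.3}$$

Bonami's two-point inequality [16, Chapters 9 and 10] states that $\|u+v\xi\|_q^2\le u^2+(q-1)v^2$ for real $u,v$ and $q\ge2$. With (5.3) and the Cauchy–Schwarz inequality, it gives

$$\|u+10vZ_j\|_q^2\le(u+10m_jv)^2+v^2/2\le(1+200m_j^2)(u^2+v^2).$$

This inequality tensorizes. Indeed, if $U$ and $U'$ are independent of $Z_j$, the triangle inequality in $L^{q/2}$ gives

$$\|U+10U'Z_j\|_q^2\le(1+200m_j^2)\big(\|U\|_q^2+\|U'\|_q^2\big).$$

By induction and (5.3), for all real coefficients $\lambda_S$,

$$\Big\|\sum_S\lambda_S\prod_{j\in S}(10Z_j)\Big\|_q^2\le e\sum_S\lambda_S^2.\tag{5.4}$$

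Expand a fixed function $h$ in the orthonormal basis of $L^2(Q_b)$ formed by the products of standardized coordinates, with coefficients $\hat h(S)$. The $j$-th standardized coordinate has mean $Z_j$ under $Q_a$. So

$$\Delta(h)=\sum_{S\ne\emptyset}\hat h(S)\prod_{j\in S}Z_j .$$

Applying (5.4) with $\lambda_\emptyset=0$ and $\lambda_S=10^{-|S|}\hat h(S)$ otherwise, we get $\|\Delta(h)\|_q^2\le(e/100)\,Q_bh^2$.

By Markov's inequality, $|\Delta(h)|>2\|\Delta(h)\|_q$ has probability at most $2^{-q}$. A union bound over the $2^B$ possible outputs shows that, with probability at least $15/16$,

$$|\Delta(\hat g)|\le\tfrac13\sqrt{Q_b\hat g^2}.\tag{5.5}$$

On this event, (5.1) gives

$$R(0)-R(\hat g)\le\sup_{r\ge0}\Big(\frac{2\alpha r}3-\frac{r^2}2\Big)=\frac{2\alpha^2}9<\varepsilon.\tag{5.6}$$

The sites can compute $R(0)-R(\hat g)$ within $\varepsilon/2$ and compare it with $2\varepsilon$. By (5.2) and (5.6), this yields a protocol with $B'\le B+C\log d$ bits. It accepts the null input with probability at most $1/16$, and any planted input with probability at least $2/3$.

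*Detection is expensive.* We follow the argument of [3] for the $\ell_\infty$ distance. Let $\operatorname{hel}^2(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$. We use two facts from [3, Section 6].

- If a fair bit chooses between the laws $\nu$ and $\nu'$, its mutual information with the outcome, in bits, is at least $\operatorname{hel}^2(\nu,\nu')$.
- The transcript laws of a two-party protocol with private randomness satisfy
$$\operatorname{hel}^2(\Pi_{a,b'},\Pi_{a',b'})\le2\operatorname{hel}^2(\Pi_{a,b},\Pi_{a',b'}).$$

Under the null input, let $V_j$ be a uniformly chosen endpoint of $e_j$. Let $\Pi$ be the transcript together with the shared randomness. The $e_j$ are independent given $V=(V_1,\dots,V_d)$, so $\sum_jI(\Pi;e_j\mid V)\le B'$. Fix $j$ with $I(\Pi;e_j\mid V)\le B'/d$.

For an even vertex $a$ and an odd vertex $b$, let $\Pi_{a,b}$ be the law of $(\Pi,V_{-j})$ when coordinate $j$ is $(a,b)$ and the other coordinates are null. Given $V_j$, the edge $e_j$ is uniform among the two edges at $V_j$. By the first fact, the $4T$ squared Hellinger distances between the laws of consecutive edges sum to at most $4TB'/d$. The triangle and Cauchy–Schwarz inequalities then give, for any two edges $e$ and $e'$,

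$$\operatorname{hel}(\Pi_e,\Pi_{e'})\le\kappa,\qquad\text{where }\kappa=4T\sqrt{B'/d}.$$

Given $V_{-j}$ and the shared randomness, the sites can generate the other coordinates privately. The second fact therefore holds conditionally, and also after averaging. Applied to the edges $(T,T-1)$ and $(0,-1)$, it gives

$$\operatorname{hel}(\Pi_{T,-1},\Pi_{0,-1})\le\sqrt2\,\kappa .$$

Total variation distance is at most $\sqrt2\operatorname{hel}$. So the planted law $\Pi_{T,-1}$ is within $(2+\sqrt2)\kappa$ of every $\Pi_e$ in total variation. The same holds for their average, which is the null law. The acceptance probabilities force $\kappa\ge1/6$. Hence

$$B+C\log d\ge\frac d{576T^2}\ge c\sqrt{d/\alpha}.$$

For $d\ge C$, the logarithmic term can be absorbed. □

### 5.3 Proof of (c)

Given $S_1,S_2\subset\{1,\dots,d\}$, let $P_t$ put mass $1/2$ on the point $(\mathbf 1_{S_t},1)$, for $t=1,2$. A convex combination with weights $w$ has risk

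$$\tfrac12(1-w(S_1))^2+\tfrac12(1-w(S_2))^2 .$$

If the sets are disjoint, this is at least $1/4$. If they intersect, then $R(g_{j^*})=0$, and the output has risk at most $1/16$ with probability at least $2/3$. One more query thus decides set disjointness, which requires $cd$ bits [11]. □

## 6. Extensions

**Many sites.** The factor $C^K$ and the unbounded local computation in Theorem 1(a) both come from localization. One can instead run FIT once, with $D=1$ and $\tau=\varepsilon/2$, and then perform Step 4. By Theorem 2, this protocol is $\varepsilon$-accurate and costs

$$CK\sqrt{d/\varepsilon}\,\log^2(Kd/\varepsilon)$$

bits. On finite data sets it uses polynomially many arithmetic operations. The optimal dependence on $K$, and the number of rounds needed for a cost sublinear in $d$, remain open.

**Classification.** Suppose that $Y$ and the $g_j$ take values in $\{-1,1\}$, and let $\operatorname{err}(g)=P(g(X)\ne Y)$.

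**Theorem 6** *For $0<\varepsilon\le1$, there is a protocol of cost $CK\sqrt d\,\varepsilon^{-2}\log^3(Kd/\varepsilon)$ whose output is a classifier satisfying $\operatorname{err}(\hat g)\le\min_j\operatorname{err}(g_j)+\varepsilon$ with probability at least $2/3$. For the dictionary $g_j(x)=2x_j-1$ on $\{0,1\}^d$, with $d\ge C$ and $\varepsilon\le1/8$, this guarantee requires $c\sqrt d$ bits.*

*Proof.* For the upper bound we use agnostic boosting, in the spirit of [10]. It suffices to reach excess error $2\varepsilon$. Let $j^*$ now minimize the error, and set $\operatorname{sgn}0=1$.

Start from $\phi=0$ and perform $\lfloor2/\varepsilon^2\rfloor+1$ rounds. In each round, run FIT $\lceil C\log(2/\varepsilon)\rceil$ times with

$$W=Y-\phi,\qquad f_j=\tfrac\varepsilon2(g_j-\operatorname{sgn}\phi),\qquad D=\varepsilon^2,\qquad\tau=\varepsilon^2/4 .$$

Replace $\phi$ by the best of the resulting functions $\operatorname{clip}(\phi+h)$, with square risks computed within $\varepsilon^2/8$. With probability at least $2/3$, every round contains a run satisfying (4.1).

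Suppose that $j^*$ is never listed and that $\operatorname{err}(\operatorname{sgn}\phi)>\operatorname{err}(g_{j^*})+\varepsilon$ in every round. Since $\phi\,(\operatorname{sgn}\phi-g_{j^*})\ge0$, we have

$$\langle Y-\phi,f_{j^*}\rangle\ge\langle Y,f_{j^*}\rangle\ge\varepsilon^2 .$$

Hence $R(\phi+f_{j^*})\le R(\phi)-\varepsilon^2$, and by (4.1) every round lowers $R(\phi)$ by at least $\varepsilon^2/2$. This is impossible, as $R(0)=1$.

So one of the listed $g_j$, or one of the classifiers $\operatorname{sgn}\phi$, has excess error at most $\varepsilon$. Compute all their errors within $\varepsilon/2$ and output the best.

For the lower bound, use Section 5.2 with $\alpha=1/2$. The labels are then $\pm1$, and $\operatorname{err}(h)=1/2-\Delta(h)/4$ for any classifier $h$. On a planted input, some $g_j$ has error $1/4$, so a successful output has error at most $3/8$. On the null input, (5.5) gives error at least $5/12$. One query separates these two cases, and the detection bound applies unchanged. □

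**Confidence and sampling.** The output of a run can be evaluated by one query. Running the protocol $C\log(2/\delta)$ times at accuracy $\varepsilon/2$ and keeping the best output therefore gives (1.1) with probability at least $1-\delta$.

Suppose finally that $P$ is the empirical distribution of $n$ independent examples, whose laws may differ from site to site. Given the shared randomness, the clipped output of a $B$-bit protocol lies in a fixed family of at most $2^B$ functions. By Hoeffding's inequality and a union bound, (1.1) transfers to the risk under the average law of the examples. The price is an additional term $C\sqrt{(B+\log(d/\delta))/n}$ and an additional failure probability $\delta$.
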